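\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\begin{document}

\title{A Short Proof of the Sparse-Codeword Bounds in Combinatorial Group Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Non-adaptive combinatorial group testing finds up to $d$ defectives among $n$ items with $t$ tests, usually the rows of a $d$-disjunct matrix. Inan, Kairouz and Ozgur studied such matrices when no item may be tested more than $ld+1$ times. They observed that the Kautz-Singleton construction uses $(ld+1)n^{1/(l+1)}$ tests when $n^{1/(l+1)}$ is a prime power no smaller than $ld+1$. They also proved a lower bound with the same power of $n$, by sorting the columns into $l+1$ classes and invoking a classical quadratic bound on $t$.

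We give a short proof that needs neither step. For $d,n,l\ge2$, padding the columns to equal weight and taking one union bound gives $n\le(1+t/m)^l(d+t/m)$, where $m=l(d-1)+1$. This yields their lower bound, constant included, whenever $t\ge\max\{d,l\}$. The original proof also uses this condition, and the bound can fail without it. The same inequality shows that, for the values of $n$ above, the Kautz-Singleton matrix has at most $5/2$ times as many rows as the best disjunct matrix obeying the constraint. The case $l=1$ follows from a count of ordered pairs, and both arguments extend to noisy tests.
\end{abstract}

\section{Introduction}

In group testing, which goes back to Dorfman \cite{dorfman}, at most $d$ of $n$ items are defective, and a test on a set of items reveals whether that set contains a defective. When the $t$ tests are fixed in advance and no error is allowed, the standard designs are the $d$-disjunct matrices of Kautz and Singleton \cite{ks}. Rows are tests, columns are items, and the weight of a column is the number of times its item is tested.

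Inan, Kairouz and Ozgur \cite{iko} asked how small $t$ can be when the largest column weight $w_{\max}$ is at most $ld+1$. Their main result has two halves. First, the Kautz-Singleton construction attains $t=(ld+1)n^{1/(l+1)}$ if $n^{1/(l+1)}$ is a prime power no smaller than $ld+1$. Second, $t\ge\min\{n,\sqrt{nd(d+1)}\}$ when $l=1$ \cite[Theorem 4]{iko}, and
\begin{equation}\label{eq:iko}
t\ge\left(\frac{(l-1)^{l+1}(d-1)^{l+1}}{2e^l(l-1)(d-1)^{l-1}+1}\right)^{1/(l+1)}n^{1/(l+1)}
\end{equation}
when $l\ge2$ \cite[Theorem 5]{iko}. Inequality \eqref{eq:iko} is stated there for all $d,n,l\ge2$, but its proof uses $t\ge l$ and $t\ge\binom{d+2}{2}$, and it is false for some degenerate parameters. We prove it under the weaker assumption $t\ge\max\{d,l\}$.

The idea is to add rows until every column has weight exactly $ld+1$, and then to cut each column at random into $d$ blocks of sizes $l+1,l,\dots,l$. Some block lies in no other column. Summing over the columns gives
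\[
n\le\Big(1+\frac tm\Big)^l\Big(d+\frac tm\Big),\qquad m=l(d-1)+1,
\]
and \eqref{eq:iko} follows by arithmetic. For fixed $l$, the bounds of \cite{iko} differ by a factor of order $d^{(l-1)/(l+1)}$, and closing this gap is posed there as a problem. The inequality above reduces the factor to at most $5/2$ wherever the construction applies.

\subsection{Comparison with Prior Work}

Write $w=ld+1$, and call a set of rows private if exactly one column has ones in all of them. The proof of \eqref{eq:iko} in \cite{iko} divides the columns into $l+1$ classes according to their weights and private sets, and bounds each class. The dependence on $d$ then comes from Bassalygo's bound $t\ge\min\{n,\binom{d+2}{2}\}$ (see \cite{dr}, and \cite{hz} for a recent sharpening). One can reduce the number of classes to two by asking only whether a column has a private set of size at most $l$, as is done for frameproof codes in \cite[Section 4]{lms}. That route still needs a case distinction and Bassalygo's bound. Our proof treats all columns alike and quotes no lower bound.

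The closest other work concerns constant column weight, where disjunct matrices are called uniform cover-free families. Erd\H{o}s, Frankl and F\"uredi \cite{eff} proved $n\le\binom{t}{l+1}/\binom{w}{l+1}$ for large $t$. Chin \cite{chin} recently proved it for $t>w+(d-1)m$, through a sequence of double counts. For constant weight these results already give the correct dependence on $d$ in their ranges, and the padding step below would transfer them to bounded weight. Our contribution is a shorter argument that needs no threshold on $t$. It also recovers Chin's inequality in a few lines. Table \ref{tab} lists the bounds.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{|l|c|c|c|}
\hline
Source & Column weights & Range of the proof & Bound\\ \hline
Inan et al.\ \cite{iko} & at most $w$ & $t\ge\max\{l,\binom{d+2}{2}\}$ & \eqref{eq:iko}\\ \hline
Erd\H{o}s et al.\ \cite{eff} & exactly $w$ & $t$ sufficiently large & $n\le\binom{t}{l+1}/\binom{w}{l+1}$\\ \hline
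Chin \cite{chin} & exactly $w$ & $t>w+(d-1)m$ & $n\le\binom{t}{l+1}/\binom{w}{l+1}$\\ \hline
This paper & at most $w$ & all $t$ & $n\le(1+t/m)^l(d+t/m)$\\ \hline
\end{tabular}
\vspace{3pt}
\caption{Bounds for $d$-disjunct matrices, with $d,l\ge2$, $w=ld+1$ and $m=w-l$.}
\label{tab}
\end{table}

The individual ingredients are known. Private sets and Lemma \ref{lem:private} below are the standard tools of \cite{eff,iko}, and we regard padding as folklore. Averaging over partitions into equal blocks appears, for example, in \cite[Lemma 2.1]{chin}. Blackburn \cite{blackburn} bounds $q$-ary frameproof codes by cutting the coordinates into $d$ fixed blocks of nearly equal size. At length $ld+1$ this gives at most $q^{l+1}+(d-1)q^l$ codewords, and our inequality is the analogue for set systems. Finally, when $l=1$ we let a small private set claim all of its extensions, a device also used in \cite[Proposition 1.7]{lms}.

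\subsection{Paper Organization}

Section \ref{sec:prelim} gives the definitions and recalls the construction. Section \ref{sec:main} proves the noiseless results and states their noisy versions, which are proved in the Appendix. Section \ref{sec:conc} discusses constant weight and what remains open. The results of \cite{iko} on row weights and on decoding are not treated here.

\section{Preliminaries}\label{sec:prelim}

Throughout, $M$ is a binary $t\times n$ matrix and $[t]=\{1,\dots,t\}$. The support $F_j\subseteq[t]$ of column $j$ is the set of rows in which it has a one, and its weight is $|F_j|$.

\subsection{Disjunct Matrices and Private Sets}

\begin{definition}
The matrix $M$ is $(d,\nu)$-disjunct if, for every $j$, any union of the supports of at most $d$ other columns misses more than $\nu$ elements of $F_j$. It is $d$-disjunct if this holds with $\nu=0$.
\end{definition}

The parameter $\nu$ measures tolerance to faulty test outcomes. Every column of a $(d,\nu)$-disjunct matrix has weight at least $\nu+1$, and appending arbitrary rows preserves the property.

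A set $B\subseteq F_j$ is \emph{private} for column $j$ if it lies in the support of no other column. A row $a$ is private if $\{a\}$ is. A private set of one column cannot be contained in a private set of another, since it would then lie in both supports.

\begin{lemma}\label{lem:private}
Let $M$ be $(d,\nu)$-disjunct. If at most $d$ subsets of $F_j$ together miss at most $\nu$ elements of $F_j$, then one of them is private for column $j$.
\end{lemma}
\begin{proof}
Otherwise each subset lies in the support of some other column. These at most $d$ supports miss at most $\nu$ elements of $F_j$, contrary to the definition.
\end{proof}

\subsection{The Kautz-Singleton Construction}

\begin{lemma}[\cite{ks}, with the parameters of \cite{iko}]\label{lem:ks}
Let $d,l\ge1$, $\nu\ge0$ and $w=ld+\nu+1$. For every prime power $q\ge w$ there is a $(d,\nu)$-disjunct $wq\times q^{l+1}$ matrix whose columns all have weight $w$.
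\end{lemma}
\begin{proof}
Fix $E\subseteq\mathbb F_q$ with $|E|=w$. Index the rows by $E\times\mathbb F_q$ and the columns by the polynomials $f$ over $\mathbb F_q$ of degree at most $l$. Give column $f$ the support $\{(a,f(a)):a\in E\}$. Distinct polynomials agree in at most $l$ points, so $d$ other columns miss at least $w-ld=\nu+1$ elements of this support.
\end{proof}

\section{Main Results}\label{sec:main}

\subsection{Noiseless Tests}

The smallest case, $w_{\max}\le d+1$, is Theorem 4 of \cite{iko}. We keep the two types of column used there, but replace the subsequent optimization by a single count.

\begin{theorem}\label{thm:one}
Let $d,n\ge2$ be integers. If $\sqrt n$ is a prime power no smaller than $d+1$, there is a $d$-disjunct matrix with $n$ columns of weight $d+1$ and $(d+1)\sqrt n$ rows.

Conversely, every $d$-disjunct $t\times n$ matrix with $w_{\max}\le d+1$ has
\[
t\ge\min\big\{n,\sqrt{nd(d+1)}\big\}.
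\]
\end{theorem}
\begin{proof}
Say that a column \emph{claims} $(a,b)\in[t]^2$ if $\{a\}$ or $\{a,b\}$ is private for it. These two sets are nested, so no pair is claimed by two columns.

A column with a private row claims at least $t$ pairs. Consider a column without one. By Lemma \ref{lem:private}, its support is not a union of $d$ or fewer singletons, so its weight is $d+1$. Splitting the support into any pair and $d-1$ singletons then shows that the pair is private, so the column claims $d(d+1)$ ordered pairs. Hence $t^2\ge n\min\{t,d(d+1)\}$, which is the lower bound.

The existence statement is Lemma \ref{lem:ks} with $l=1$ and $\nu=0$.
\end{proof}

The next theorem is the general case. Its proof does not use Theorem \ref{thm:one}.

\begin{theorem}\label{thm:main}
Let $d,n,l\ge2$ be integers, and put $w=ld+1$ and $m=w-l$. If $n^{1/(l+1)}$ is a prime power no smaller than $w$, there is a $d$-disjunct matrix with $n$ columns of weight $w$ and $wn^{1/(l+1)}$ rows.

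Conversely, every $d$-disjunct $t\times n$ matrix with $w_{\max}\le w$ satisfies
\begin{equation}\label{eq:main}
n\le\Big(1+\frac tm\Big)^l\Big(d+\frac tm\Big).
\end{equation}
If moreover $t\ge\max\{d,l\}$, then \eqref{eq:iko} holds, even with the term $+1$ removed from its denominator:
\begin{equation}\label{eq:const}
t^{l+1}\ge\frac{(l-1)^l(d-1)^2}{2e^l}\,n .
\end{equation}
\end{theorem}
\begin{proof}
Append $ld$ rows, and place ones in them so that every column has weight exactly $w$. This is possible because no column is zero, and the new matrix is still $d$-disjunct. In the new matrix, let $p_s(j)$ be the fraction of the $s$-subsets of $F_j$ that are private.

Order $F_j$ uniformly at random and cut it into $d$ consecutive blocks of sizes $l+1,l,\dots,l$. Each block is a uniformly random subset of its size, and by Lemma \ref{lem:private} some block is private. The union bound gives
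\begin{equation}\label{eq:union}
1\le p_{l+1}(j)+(d-1)\,p_l(j).
\end{equation}
A set of rows is private for at most one column. So, with $y=1+t/m$ and $s\le l+1$,
\begin{equation}\label{eq:sum}
\sum_{j=1}^n p_s(j)\le\frac{\binom{t+ld}{s}}{\binom ws}=\prod_{i=0}^{s-1}\Big(1+\frac{t-1}{w-i}\Big)\le y^s .
\end{equation}
Summing \eqref{eq:union} over $j$ gives $n\le y^{l+1}+(d-1)y^l$, which is \eqref{eq:main}.

Now let $t\ge\max\{d,l\}$. Since $m>l(d-1)$ and $m\ge3$, we have
\begin{equation}\label{eq:three}
y\le\frac{2t}{l},\qquad (d-1)y\le\frac{3t}{2},\qquad d+\frac tm\le\frac{4t}{3}.
\end{equation}
In \eqref{eq:main}, apply the first estimate to $l-2$ factors $y$ and the second to the other two:
\begin{equation}\label{eq:arith}
(d-1)^2n\le3t^3\Big(\frac{2t}{l}\Big)^{l-2}=\frac34\cdot\frac{l^22^l}{l^l}\,t^{l+1}\le\frac{2e^l}{(l-1)^l}\,t^{l+1}.
\end{equation}
The last step uses $l^l\ge e(l-1)^l$ and $l^22^l\le6e^l$. (The maximum of $z^2(2/e)^z$ over $z>0$ is $4/(e-e\ln2)^2<6$.) This proves \eqref{eq:const}.

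The existence statement is Lemma \ref{lem:ks} with $\nu=0$.
\end{proof}

The condition $t\ge\max\{d,l\}$ holds automatically when $n\ge\max\{d,2^l\}$. Indeed, the columns are distinct, so $2^t\ge n$, and each of any $d$ columns has a row that the other $d-1$ avoid, so $t\ge d$. Neither half of the condition can simply be dropped. The $2\times2$ identity matrix is $d$-disjunct for every $d$, yet it violates \eqref{eq:iko} for $(d,l)=(9,2)$ and for $(d,l)=(2,8)$. In the proof of \cite[Theorem 5]{iko}, the assumptions $t\ge l$ and $t\ge\binom{d+2}{2}$ enter at steps (i) and (iii). Thus Theorem \ref{thm:main} covers the whole range of that proof.

The estimates \eqref{eq:three} serve only to reproduce the constant in \eqref{eq:iko}. When $n$ is not too small, \eqref{eq:main} gives much more.

\begin{corollary}\label{cor}
Let $d,l\ge2$ and $n^{1/(l+1)}\ge l+d$. With $w$ and $m$ as above, every $d$-disjunct $t\times n$ matrix with $w_{\max}\le w$ has
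\[
t\ge\frac{l}{l+1}\,m\,n^{1/(l+1)}\ge\frac25\,w\,n^{1/(l+1)}.
\]
\end{corollary}
\begin{proof}
The inequality of arithmetic and geometric means, applied to \eqref{eq:main}, gives
\[
n^{1/(l+1)}\le\frac tm+\frac{l+d}{l+1}\le\frac tm+\frac{n^{1/(l+1)}}{l+1}.
\]
This is the first bound. Since $w\ge2l+1$, we have $m/w=1-l/w\ge(l+1)/(2l+1)$. The second bound follows because $l/(2l+1)\ge2/5$.
\end{proof}

Since $l+d\le ld+1$, the corollary applies whenever the construction in Theorem \ref{thm:main} does. That construction is therefore within a factor $5/2$ of optimal among disjunct matrices with $w_{\max}\le w$. As $m/w>1-1/d$, the factor tends to $1$ when $d$ and $l$ both grow.

\subsection{Noisy Tests}

Noise requires no new idea: one leaves $\nu$ elements of each support outside the blocks. Lemma \ref{lem:ks} again supplies the construction, so we state only the lower bounds. The first is Theorem 6 of \cite{iko}.

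\begin{theorem}\label{thm:noisyone}
Let $d,n\ge2$ and $\nu\ge0$ be integers. Every $(d,\nu)$-disjunct $t\times n$ matrix with $w_{\max}\le d+\nu+1$ has
\[
t\ge\min\big\{(\nu+1)n,\sqrt{(d+\nu)(d+\nu+1)n}\big\}.
\]
\end{theorem}

\begin{theorem}\label{thm:noisy}
Let $d,n,l\ge2$ and $\nu\ge0$ be integers, and put $w=ld+\nu+1$ and $m=w-l$. Every $(d,\nu)$-disjunct $t\times n$ matrix with $w_{\max}\le w$ satisfies \eqref{eq:main} with this $m$. If $n^{1/(l+1)}\ge l+d$, then $t\ge\frac25wn^{1/(l+1)}$. If $t\ge\max\{d+\nu,l\}$, then
\begin{equation}\label{eq:noisy}
t^{l+1}\ge\frac{(l-1)^l(d+\nu)^2}{2e^l}\,n .
\end{equation}
\end{theorem}

Inequality \eqref{eq:noisy} implies the bound of \cite[Theorem 7]{iko}, whose proof uses the stronger assumptions $t\ge l$ and $t\ge\binom{d+\nu+2}{2}$. Both theorems are proved in the Appendix.

\section{Conclusion \& Discussion}\label{sec:conc}

For $l\ge2$, the sparse-codeword lower bound of \cite{iko} comes down to the single inequality \eqref{eq:union}. Keeping both of its terms, instead of asking whether $p_l(j)$ vanishes, removes the case analysis and improves the dependence on $d$.

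The same inequality gives the bound of Chin \cite{chin}. Let $M$ be $d$-disjunct with all columns of weight $w=ld+1$, so that no padding is needed, and write $(w)_s=w(w-1)\cdots(w-s+1)$. Let a column claim a sequence of $l+1$ distinct rows if the first $l$ terms, or all the terms, form a private set for it. As before, no sequence is claimed twice. Counting according to whether the last term lies in $F_j$, column $j$ claims
\[
p_{l+1}(j)\,(w)_{l+1}+p_l(j)\,(w)_l\,(t-w)
\]
sequences. If $t-w\ge(d-1)(w-l)$, this is at least $(w)_{l+1}$ by \eqref{eq:union}. Hence $n\le\binom{t}{l+1}/\binom{w}{l+1}$.

We have not determined the best constant in Corollary \ref{cor}. We also make no claim that \eqref{eq:main} has the right order when $n^{1/(l+1)}$ is much smaller than $ld+1$, where the construction of Lemma \ref{lem:ks} is unavailable.

\appendix

\subsection{Proof of Theorem \ref{thm:noisyone}}

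Let columns claim ordered pairs as in the proof of Theorem \ref{thm:one}. A column with more than $\nu$ private rows claims at least $(\nu+1)t$ pairs.

Suppose column $j$ has at most $\nu$ private rows, and let $N$ be the set of the other rows of $F_j$, so that $|N|\ge|F_j|-\nu$. If $|F_j|-\nu\le d$, then $|F_j|-\nu$ singletons from $N$ contradict Lemma \ref{lem:private}. So $|F_j|=d+\nu+1$ and $|N|\ge d+1$. Any pair in $N$, together with $d-1$ further singletons from $N$, misses exactly $\nu$ elements of $F_j$, so that pair is private. Every other pair in $F_j$ contains a private row and is private too. The column therefore claims at least $(d+\nu)(d+\nu+1)$ ordered pairs.

It follows that $t^2\ge n\min\{(\nu+1)t,(d+\nu)(d+\nu+1)\}$, as required. \qed

\subsection{Proof of Theorem \ref{thm:noisy}}

Every column has weight at least $\nu+1$, so $ld$ extra rows again suffice to make all weights equal to $w$. Order $F_j$ at random, discard the last $\nu$ elements, and cut the rest into $d$ blocks of sizes $l+1,l,\dots,l$. Lemma \ref{lem:private} gives \eqref{eq:union}. In \eqref{eq:sum} the numerator $t-1$ becomes $t-\nu-1\ge0$. Summing over the columns gives
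\[
n\le x^l(x+d-1),\qquad x=1+\frac{t-\nu-1}{m}=\frac{t+l(d-1)}{m}.
\]
Since $x\le1+t/m$, this implies \eqref{eq:main}. The proof of Corollary \ref{cor} then applies unchanged and gives the second assertion.

Now let $t\ge\max\{d+\nu,l\}$. As in \eqref{eq:three}, $x\le2t/l$ and $x+d-1\le4t/3$. From $d+\nu\le t$ we also get
\[
(d+\nu)x\le\frac{t\,\big(d+\nu+l(d-1)\big)}{m}=t\Big(1+\frac{d-1}{m}\Big)\le\frac{3t}{2}.
\]
Hence \eqref{eq:arith} holds with $(d+\nu)^2$ in place of $(d-1)^2$, which is \eqref{eq:noisy}. \qed

\end{document}
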